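\documentclass[a4paper,pra,notitlepage,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\ACE}{\mathrm{ACE}}
\newcommand{\qACE}{\mathrm{qACE}}
\newcommand{\MD}{\mathcal{M}_{X:\Lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\boldsymbol{\ell}}

\begin{document}
\title{Undetectable quantum confounders and the limits of causal bounds\\ with imperfect instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An instrumental variable yields bounds on a causal effect, and these bounds can be adapted to an instrument that depends on the confounder. Quantum confounders are known to violate such bounds, by up to $\sqrt2-1$. How wrong can the classical conclusion be if the data pass every instrumental inequality? We show that the error reaches its algebraic maximum: there is a quantum model with no average causal effect whose data are classical and force the effect to equal one. With a binary treatment and $m$ instrument values, the largest violation is $1-\Theta(1/m)$. For a single interventional probability we find the worst error exactly. It is $1-1/m$ for every $m\geq24$. If the instrument is unrestricted and the bounds allow for a measurement dependence $M\leq2/e^2$, it is $1-\sqrt{2M}$. No post-quantum confounder can exceed these two values. We obtain a corresponding formula for the informational cost.
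\end{abstract}

\maketitle

\section{Introduction}

The effect of a treatment $A$ on an outcome $B$ often has to be estimated without an intervention and in the presence of an unobserved common cause. An instrumental variable $X$ makes this possible in two steps. One first checks that the data obey the instrumental inequalities~\cite{Pearl,Bonet,Kedagni}. One then computes the range of effects that the data permit~\cite{Balke,RR,Song}.

Both steps presume a classical common cause. A quantum one can make the first step fail~\cite{Chaves18,VanHimbeeck}, in which case the analyst at least receives a warning. It can also pass the first step and spoil the second. Gachechiladze, Miklin and Chaves~\cite{GMC} showed that, with binary variables, the classical lower bound on the average causal effect (ACE) can exceed the true effect by $3-2\sqrt2\approx0.17$ although no instrumental inequality is violated. The phenomenon has since been observed~\cite{Agresti}, described by inequalities that combine observations with interventions~\cite{Poderini}, and found in other causal structures~\cite{Lauand}.

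Miklin, Gachechiladze, Moreno and Chaves~\cite{MGMC} raised the violation to $\sqrt2-1\approx0.41$ with a three-valued instrument. This is the largest violation of a bound on the ACE known to us. They also adapted the causal bounds to instruments with a given dependence $\MD$ on the confounder, and computed how much dependence absorbs a quantum violation. For the binary example, $\MD\approx0.118$ is enough. These numbers might suggest that quantum confounding causes a moderate error, which a small allowance for dependence removes. Does this remain true for larger alphabets? And how much protection does a given allowance buy?

We study both questions for quantum models whose data satisfy all instrumental inequalities. With a binary treatment and a binary outcome, no instrument gives a violation above $\sqrt2-1$. Once either alphabet is enlarged, the violation can come arbitrarily close to its algebraic maximum $1$, and with eleven treatments it equals $1$. Our main result concerns the adapted bounds. An allowance $M\leq2/e^2\approx0.27$ reduces the worst error in an interventional probability to exactly $1-\sqrt{2M}$. Throughout this range the adapted bounds can still certify an effect of the wrong sign.

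Section~\ref{sec2} defines the models and gives the adapted causal bound that we use. Section~\ref{sec3} treats an analyst who takes the instrument to be perfect, and Sec.~\ref{sec4} one who allows for dependence. Section~\ref{sec5} discusses what remains open.

\textbf{Notations:} All alphabets are finite, $m$ is the number of values of $X$, and $p(x)>0$ for every $x$. In $p(i,j|k)$ the arguments are the values of $A$, $B$ and $X$, in this order. We put $[n]=\{0,\dots,n-1\}$. The mechanisms that produce $A$ and $B$ are called Alice and Bob. Information is measured in nats.

\section{Instruments, quantum confounders and causal bounds}
\label{sec2}

The data consist of $p(x)$ and $p(a,b|x)$. A \emph{classical model} of the data is a latent variable $\Lambda$, possibly correlated with $X$, together with responses such that
\begin{equation}
p(a,b|x)=\sum_\lambda p(\lambda|x)\,p(a|x,\lambda)\,p(b|a,\lambda).
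\end{equation}
Its interventional probabilities and its average causal effect are
\begin{equation}
p(b|\Do(a))=\sum_\lambda p(\lambda)p(b|a,\lambda),\qquad
\ACE=\max_{a,a',b}\,\big|p(b|\Do(a))-p(b|\Do(a'))\big|.
\end{equation}
As in Refs.~\cite{Chaves15,MGMC}, its measurement dependence is
\begin{equation}
\MD=\sum_{x,\lambda}|p(x,\lambda)-p(x)p(\lambda)|,
\end{equation}
and its informational cost~\cite{Hall,MGMC} is the mutual information $I(X;\Lambda)$. We call the model \emph{perfect} if $\MD=0$.

Including local randomness in $\Lambda$ changes neither measure. We may therefore assume that $\lambda$ specifies functions $f$ and $g$ with $A=f(X)$ and $B=g(A)$. Discarding everything except $(f,g)$ increases neither measure, so our definitions give the same optimal values as the parametrization of Ref.~\cite{MGMC}.

An analyst who allows a dependence $M$ obtains the sharp lower bounds
\begin{equation}
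L_M(b|a)=\min p(b|\Do(a)),\qquad \ACE_M=\min\ACE,
\end{equation}
where the minima run over the classical models of the data with $\MD\leq M$. No adapted inequality can give more.

In a \emph{quantum model}, a state $\rho$ independent of $X$ is measured with POVMs $\{E^x_a\}_a$ and $\{F^a_b\}_b$, so that
\begin{equation}
p(a,b|x)=\tr[(E^x_a\otimes F^a_b)\rho],\qquad p_Q(b|\Do(a))=\tr[(\openone\otimes F^a_b)\rho].
\end{equation}
The state may contain shared classical labels. The true effect $\qACE$ is the ACE computed from $p_Q$. We call a quantum model \emph{undetectable} if its data also have a perfect classical model, that is, if they satisfy every instrumental inequality.

Since $E^x_a\leq\openone$, quantum models obey the natural bounds of Robins and Manski~\cite{Robins,Manski},
\begin{equation}\label{eq:natural}
\max_xp(a,b|x)\;\leq\; p_Q(b|\Do(a))\;\leq\;1-\sum_{b'\neq b}\max_xp(a,b'|x).
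\end{equation}
So do perfect classical models and all non-signaling sources~\cite{HLP,GMC}. Except for Observation~\ref{obs:binary}, our upper bounds use nothing else about the true model. They therefore hold for post-quantum confounders as well.

Most of our examples violate the following adapted bound. For $\MD=0$ it is a consequence of the inequalities of Ref.~\cite{Song}. We say that $g$ \emph{misses} a set $S$ of treatment--outcome pairs if $(a,g(a))\notin S$ for every $a$.

\begin{lemma}\label{lem:bound}
Choose a set $S_x$ of pairs $(a,b)$ for each $x$. Let $\varepsilon$ be the observed probability that $(A,B)\notin S_X$, and let $K(g)$ be the total probability of the values $x$ for which $g$ misses $S_x$. Every classical model satisfies
\begin{equation}\label{eq:bound}
\E\,K(g)\leq\varepsilon+\tfrac12\MD .
\end{equation}
If $\varepsilon=0$, it also satisfies $I(X;\Lambda)\geq-\E\ln(1-K(g))$.
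\end{lemma}

\begin{proof}
The event that $g$ misses $S_x$ has probability at most $\varepsilon$ under $p(x,\lambda)$, and probability $\E K(g)$ under $p(x)p(\lambda)$. These probabilities differ by at most $\MD/2$. If $\varepsilon=0$, then $p(x|\lambda)$ is supported on a set of prior probability $1-K(g)$. Its relative entropy to $p(x)$ is thus at least $-\ln(1-K(g))$, and we average over $\lambda$.
\end{proof}

\section{Violations with a perfect instrument}
\label{sec3}

\subsection{Binary treatments}

We first check that more instrument values alone cannot improve on Ref.~\cite{MGMC}. The argument uses the connection with the CHSH inequality found in Ref.~\cite{VanHimbeeck}.

\begin{observation}\label{obs:binary}
If $A$ and $B$ are binary, every undetectable quantum model has $\ACE_0-\qACE\leq\sqrt2-1$.
\end{observation}

\begin{proof}
Richardson and Robins~\cite{RR} proved that the pairs $(p(1|\Do(0)),p(1|\Do(1)))$ of the perfect models of such data form the rectangle defined by the natural bounds and by
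\begin{equation}
p(b|\Do(a))\leq p(a,b|x)+p(1-a,0|x)+p(a,b|x')+p(1-a,1|x'),\qquad x\neq x'.
\end{equation}
Put $\alpha_x=2E^x_a-\openone$, $\beta=2F^a_b-\openone$ and $\beta'=2F^{1-a}_0-\openone$. The right-hand side minus $p_Q(b|\Do(a))$ equals
$\frac12+\frac14\langle\alpha_x\otimes(\beta-\beta')+\alpha_{x'}\otimes(\beta+\beta')\rangle$.
By Tsirelson's bound~\cite{Tsirelson} the expectation is at least $-2\sqrt2$. Hence some point of the rectangle is within $(\sqrt2-1)/2$ of the quantum pair in each coordinate.
\end{proof}

A larger outcome alphabet changes the picture. We let entanglement mislead the analyst about one small part of the population. The other instrument values then transfer this error to every other part.

\begin{theorem}\label{thm:binary}
Let $V(m)$ be the supremum of $\ACE_0-\qACE$ over undetectable quantum models with a binary treatment and $m\geq4$ instrument values. Then
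\begin{equation}
1-\frac6{m+2}\;\leq\; V(m)\;\leq\;1-\frac1{m+3}.
\end{equation}
The lower bound is obtained with $\qACE=0$, with $m-1$ outcomes, and with one pair of entangled qubits.
\end{theorem}

\begin{proof}
\emph{The quantum model.} Put $u=1/(4m+8)$ and $J=\{2,\dots,m-2\}$. Define a distribution $\pi$ on $[m-1]$ by $\pi(0)=\pi(1)=10u$ and $\pi(i)=4u$ for $i\in J$. Let $\pi'$ be $\pi$ conditioned on a nonzero value. The source distributes $(|00\rangle+|11\rangle)/\sqrt2$ and a label, which is $Q$ with probability $20u$ and each $i\in J$ with probability $4u$.

Under treatment $0$, Bob outputs the label if it lies in $J$. If it is $Q$, he measures $\sigma_Z$ and outputs $b\in\{0,1\}$ for the result $(-1)^b$. Under treatment $1$, he outputs $0$ if the label is $Q$ and a measurement of $\sigma_X$ gives $-1$. In all other cases he draws his output from $\pi'$. Both interventional distributions equal $\pi$, so $\qACE=0$.

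The instrument takes values in $\{\bot,0,1\}\cup J$. For $x=\bot$, Alice always chooses $A=0$. For $x=i\in J$, she chooses $A=1$ exactly when the label is $Q$ or $i$. For $x=j\in\{0,1\}$, she chooses $A=1$ exactly when the label is $Q$ and a measurement of $(4\sigma_X+3(-1)^j\sigma_Z)/5$ gives $+1$. The Born rule yields
\begin{equation}\label{eq:data}
\begin{gathered}
p(0,j|j)=2u,\qquad p(0,1-j|j)=8u,\qquad p(1,0|j)=u,\qquad p(A=1,B\neq0|j)=9u,\\
p(1,0|i)=10u,\qquad p(A=1,B\neq0|i)=14u.
\end{gathered}
\end{equation}
Nonzero outcomes with $A=1$ always follow $\pi'$. The remaining nonzero entries are $p(0,b|\bot)=\pi(b)$, and $p(0,i|x)=4u$ for $i\in J$ and $x\neq i$.

\emph{Undetectability.} Let $g(0)$ follow $\pi$, and set $g(1)=0$ whenever $g(0)\in J$. For $j\in\{0,1\}$, divide the event $g(0)=j$ into a part $Z_j$ of mass $3u$ with $g(1)=0$ and a part $N_j$ of mass $7u$ with $g(1)\sim\pi'$. For $x=\bot$, take treatment $0$. For $x=i\in J$, take treatment $1$ exactly when $g(0)\in\{0,1,i\}$. For $x=j$, take it on all of $N_j$, with probability $1/3$ on $Z_j$, with probability $2/7$ on $N_{1-j}$, and nowhere else. This perfect model reproduces the data.

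\emph{The classical conclusion.} In any perfect model, the value $\bot$ shows that $g(0)\sim\pi$. Write $\theta_b=\Pr[g(0)=b,\,g(1)=0]$. Splitting this event according to $f(j)$ gives
\begin{equation}
\theta_j\leq p(0,j|j)+p(1,0|j)=3u,\qquad j\in\{0,1\}.
\end{equation}
For distinct $i,i'\in J$ we have $p(0,i'|i)=\pi(i')$. Thus $f(i)=1$ implies $g(0)\in\{0,1,i\}$, and $10u\leq\theta_0+\theta_1+\theta_i$. Since $\theta_i\leq4u$, this forces $\theta_0=\theta_1=3u$ and $\theta_i=4u$ for all $i\in J$. Therefore
\begin{equation}
p(0|\Do(1))-p(0|\Do(0))=6u+4(m-3)u-10u=1-\frac6{m+2}.
\end{equation}

\emph{The upper bound.} Consider any undetectable model and write $\ACE_0-\qACE=1-\eta$. Take a perfect model attaining $\ACE_0$. After relabeling the treatments, $\ACE_0=p(b|\Do(0))-p(b|\Do(1))$ for some $b$. In particular, $\Pr[g(0)\neq b]\leq\eta$.

Let $W=\sum_{a,c}\max_xp(a,c|x)-1$. The intervals in Eq.~\eqref{eq:natural} for $a=0$ and $a=1$ have total length $1-W$, and they contain both the classical and the quantum values. Hence $W\leq\eta$. Write $\osc$ for the maximum over $x$ minus the minimum over $x$. For each $x$, the nonnegative numbers $\max_{x'}p(a,c|x')-p(a,c|x)$ sum to $W$, so $\sum_c\osc p(1,c|x)\leq m\eta$. Define
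\begin{equation}
r(c|x)=\Pr[g(0)=b,\ g(1)=c,\ f(x)=1].
\end{equation}
The difference $p(1,c|x)-r(c|x)$ lies between $0$ and $\Pr[g(0)\neq b,\,g(1)=c]$. It follows that $\sum_c\osc r(c|x)\leq(m+1)\eta$.

We now modify the model twice without changing the data. On each event $\{g(0)=b,\,g(1)=c\}$, draw a number $t$ uniformly between $0$ and the probability of that event, and redefine $f(x)=1$ exactly when $t<r(c|x)$. The function $f$ is now nonconstant with probability at most $(m+1)\eta+\eta$. Wherever $f$ is constant and equal to $a$, replace $g(1-a)$ by $g(a)$. The result is a perfect model with $\Pr[g(0)\neq g(1)]\leq(m+2)\eta$. Thus $1-\eta\leq\ACE_0\leq(m+2)\eta$, which gives $\eta\geq1/(m+3)$.
\end{proof}

Nine instrument values already give a violation of $5/11>\sqrt2-1$.

\subsection{Beyond binary treatments}

With more treatments the maximum is attained, even for a binary outcome. We use the Peres--Mermin square~\cite{Peres,Mermin} in its two-party form~\cite{Cabello,Aravind}. Its nine cells $v$ carry the real, traceless observables
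\begin{equation}
(O_v)=\begin{pmatrix}
\sigma_X\otimes\openone&\openone\otimes\sigma_X&\sigma_X\otimes\sigma_X\\
\openone\otimes\sigma_Z&\sigma_Z\otimes\openone&\sigma_Z\otimes\sigma_Z\\
\sigma_X\otimes\sigma_Z&\sigma_Z\otimes\sigma_X&\sigma_Y\otimes\sigma_Y
\end{pmatrix}.
\end{equation}
We record the eigenvalue $(-1)^b$ as the bit $b$. A \emph{line} is a row or a column. A string of three bits on a line is \emph{valid} if its parity is odd for the last column and even for the other lines. The observables on a line commute. Measured on one half of $|\phi\rangle=\frac12\sum_{i\in[4]}|ii\rangle$, they give a uniformly random valid string. Measurements of the same $O_v$ on the two halves agree.

A \emph{clause} is a pair $c=(\ell,s)$ of a line and an invalid string on it. There are $24$ clauses. An assignment $t\in\{0,1\}^9$ \emph{falsifies} $c$ if $t|_\ell=s$. Summing the six parities shows that every assignment is invalid on an odd number of lines, so it falsifies at least one clause. Put
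\begin{equation}
C_c=\{(v,1-s_v):v\in\ell\}.
\end{equation}
If the cells are regarded as treatments, every $g$ misses at least one $C_c$. This also holds when $g$ takes values outside $\{0,1\}$, as one sees by replacing those values with $0$.

On the other hand, quantum parties can always produce a pair in $C_c$. Alice measures the line $\ell$ on $|\phi\rangle$ and chooses as treatment a cell $v$ where her result differs from $s$. Bob measures $O_v$ and obtains $1-s_v$. Alice's result differs from $s$ in a given single cell with probability $1/4$, and in all three cells with probability $1/4$. By randomizing her choice in the last case, she realizes any distribution on $C_c$ whose three probabilities are at least $1/4$. We call this the \emph{square routine}.

The next step resembles the detection loophole~\cite{Pearle}. A classical model that cannot produce a pair in $C_c$ takes a spare treatment instead. The data then determine the outcome of that treatment for every value of $\Lambda$.

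\begin{theorem}\label{thm:avn}
There is an undetectable quantum model with $48$ equiprobable instrument values, $11$ treatments and a binary outcome, for which
\begin{equation}
\qACE=0,\qquad \ACE_0=1,\qquad \ACE_M\geq1-24M .
\end{equation}
\end{theorem}

\begin{proof}
The treatments are the nine cells and two symbols $\star_0,\star_1$. An instrument value is a pair $(d,c)$ of a bit and a clause. The source distributes $|\phi\rangle$ and a uniform label $z\in[8]$. Under treatment $v$, Bob measures $O_v$. Under $\star_d$, he outputs $d$ if $z<4$ and $1-d$ otherwise. Every intervention gives a fair bit, so $\qACE=0$.

Given $(d,c)$, Alice chooses $\star_d$ if $z=0$. Otherwise she runs the square routine with the uniform distribution on $C_c$. The data give probability $1/8$ to $(\star_d,d)$ and $7/24$ to each element of $C_c$.

For a perfect classical model, draw $t\in\{0,1\}^9$ uniformly and set $g(v)=t_v$ and $g(\star_d)=d$. Given $(d,c)$ with $c=(\ell,s)$, choose $\star_d$ if $t$ falsifies $c$. Otherwise choose uniformly among the cells of $\ell$ where $t$ and $s$ differ. The first case has probability $1/8$ and the three cells are symmetric, so the data are the same.

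Finally, apply Lemma~\ref{lem:bound} with $S_{(d,c)}=C_c\cup\{(\star_d,d)\}$. Each $d$ with $g(\star_d)\neq d$ contributes at least $1/48$ to $K(g)$. Hence all classical models obey
\begin{equation}\label{eq:avn}
\ACE\geq p(1|\Do(\star_1))-p(1|\Do(\star_0))\geq1-48\varepsilon-24\MD .
\end{equation}
Our data have $\varepsilon=0$.
\end{proof}

The example tolerates some noise. Suppose that, with probability $\eta$, the source tells both parties to output uniformly random values. The model remains undetectable with $\qACE=0$, and Eq.~\eqref{eq:avn} gives $\ACE_0\geq1-48\eta$.

For a single interventional probability, a refinement gives the exact dependence on the number of instrument values.

\begin{theorem}\label{thm:m}
Every undetectable quantum model satisfies $L_0(b|a)-p_Q(b|\Do(a))\leq1-1/m$. For every $m\geq24$, some model attains equality.
\end{theorem}

\begin{proof}
Let $q=p_Q(b|\Do(a))$. In a perfect model, set $g(a)\neq b$ whenever $f$ never takes the value $a$. The data do not change, so Eq.~\eqref{eq:natural} gives
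\begin{equation}\label{eq:mq}
L_0(b|a)\leq\sum_xp(a,b|x)\leq mq .
\end{equation}
The bound follows from $\min\{1,mq\}-q\leq1-1/m$.

For equality, put $r=\lfloor m/24\rfloor\geq1$ and write $m=\sum_cr_c$, with one term $r_c\in\{r,r+1\}$ per clause. The instrument values are the pairs $(c,j)$ with $j\in[r_c]$. The treatments are the cells, a symbol $\star$, and a symbol $y_c$ for each clause.

We define the data through a perfect model. Draw an instrument value $(c^*,j^*)$ uniformly and independently of $X$. Draw $t$ uniformly among the assignments that falsify $c^*$ and no other clause. Set $g(v)=t_v$, $g(\star)=1$ and $g(y_c)=j^*$ for all $c$. Given $(c,j)$ with $c=(\ell,s)\neq c^*$, choose uniformly a cell of $\ell$ where $t$ differs from $s$. If $c=c^*$, choose $y_c$ when $j\neq j^*$ and $\star$ when $j=j^*$.

The data give probability $1/m$ to $(\star,1)$ and to each $(y_c,j')$ with $j'\in[r_c]\setminus\{j\}$. The remaining mass $1-r_c/m$ lies on $C_c$, with some conditional distribution $w_c$. Any $g$ with $g(\star)\neq1$ misses the support of some instrument value $(c,j)$: take $c$ such that $g$ misses $C_c$, and take $j=g(y_c)$ if this lies in $[r_c]$. Lemma~\ref{lem:bound} thus gives $L_0(1|\star)=1$.

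We claim that the three probabilities of $w_c$ are at least $1/4$. Write $c^*=(\ell^*,s^*)$. There are four choices of $t$. Indeed, a valid string on one line parallel to $\ell^*$ can be chosen freely. The crossing lines then determine the other parallel line, which is valid by the parity count. Consequently, for $\ell\neq\ell^*$, the string $t|_\ell$ is uniform among the valid strings that agree with $s^*$ on $\ell\cap\ell^*$. Fix $v\in\ell$. The probability $\omega(c^*)$ of choosing $v$ takes the following values over the $23$ clauses $c^*\neq c$:
\begin{center}
\begin{tabular}{l|l}
position of $\ell^*$ & values of $\omega(c^*)$\\ \hline
equal to $\ell$ & $1/2$ twice, $0$ once\\
parallel to $\ell$ & $1/3$ eight times\\
crossing $\ell$ at $v$ & $2/3$ twice, $0$ twice\\
crossing $\ell$ elsewhere & $1/2$ four times, $1/6$ four times
\end{tabular}
\end{center}
The positive values of $\omega-1/4$ sum to $3$ and the negative ones to $-13/12$. Hence
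$\sum_{c^*\neq c}r_{c^*}(\omega(c^*)-\frac14)\geq3r-\frac{13}{12}(r+1)>0$, which proves the claim.

Now let the source distribute $|\phi\rangle$ and a uniform label $z\in[m]$. Bob measures $O_v$ under $v$ and outputs $z$ under $y_c$. Under $\star$ he outputs $1$ if $z=m-1$ and $0$ otherwise. Given $(c,j)$, Alice chooses $\star$ if $z=m-1$ and $y_c$ if $z\in[r_c]\setminus\{j\}$. Otherwise she runs the square routine with distribution $w_c$. This reproduces the data with $p_Q(1|\Do(\star))=1/m$.
\end{proof}

\section{Allowing for measurement dependence}
\label{sec4}

The bound in Eq.~\eqref{eq:avn} becomes empty at $\MD=1/24$. One could therefore hope that a small allowance for dependence makes the analyst safe. Define the worst remaining error as
\begin{equation}
\Phi(M)=\sup\big[L_M(b|a)-p_Q(b|\Do(a))\big].
\end{equation}
The supremum runs over all finite alphabets, all distributions $p(x)$, all undetectable quantum models and all pairs $(a,b)$.

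\begin{theorem}\label{thm:main}
For $0\leq M\leq2/e^2$,
\begin{equation}
\Phi(M)=1-\sqrt{2M}.
\end{equation}
For $2/e^2\leq M\leq1/2$, we have $\max\{0,\,1-1/e-eM/2\}\leq\Phi(M)\leq1-\sqrt{2M}$. For $M\geq1/2$, we have $\Phi(M)=0$.
\end{theorem}

The next two subsections prove the upper and the lower bound.

\subsection{Dependence that always suffices}

\begin{lemma}\label{lem:upper}
Consider an undetectable quantum model with $q=p_Q(b|\Do(a))$, $L=L_0(b|a)$ and $\alpha=L-q>0$. Put $\kappa=q/L$. Then $0<\kappa\leq1-\alpha$, and the data have a classical model with
\begin{equation}
p(b|\Do(a))=q,\qquad \MD\leq2\alpha\kappa,\qquad I(X;\Lambda)\leq-\alpha\ln(1-\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:mq} gives $q>0$, and $\alpha=L(1-\kappa)\leq1-\kappa$. Take a perfect model attaining $L$, and let $\mu$ be its law of $(f,g)$ conditioned on $g(a)=b$. By Eq.~\eqref{eq:natural},
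\begin{equation}
s_x:=\mu[f(x)=a]=p(a,b|x)/L\leq\kappa<1 .
\end{equation}
Keep the part of the model with $g(a)\neq b$. Replace the other part by two groups, of masses $L(1-\kappa)=\alpha$ and $L\kappa=q$. Membership of the groups is recorded in $\Lambda$ and is independent of $X$.

In the first group, given $X=x$, draw $(f,g)$ from $\mu$ conditioned on $f(x)\neq a$. The treatment is $f(x)$. Bob follows $g$, except that under treatment $a$ he outputs a fixed value other than $b$. In the second group, draw $(f,g)$ from $\mu$ independently of $X$, and let Bob follow $g$. Here the treatment is $f(x)$ with probability
\begin{equation}
\vartheta_x=\frac{\kappa-s_x}{\kappa(1-s_x)}\in[0,1],
\end{equation}
and is $a$ otherwise. For $a'\neq a$, the two groups together contribute
\begin{equation}
L\,\mu[f(x)=a',\,g(a')=b']\left(\frac{1-\kappa}{1-s_x}+\kappa\vartheta_x\right)=L\,\mu[f(x)=a',\,g(a')=b']
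\end{equation}
to $p(a',b'|x)$. All their remaining mass goes to $(a,b)$. The data are therefore unchanged. Only the second group answers $b$ to treatment $a$, so $p(b|\Do(a))=q$.

Only the first group depends on $X$. Its law given $x$ has a density $h_x$ with respect to $\mu$, and $0\leq h_x\leq R:=1/(1-\kappa)$. Put $\bar h=\sum_xp(x)h_x$, so that $\E_\mu\bar h=1$. By convexity, a random variable in $[0,R]$ with mean $\bar h$ has mean absolute deviation at most $2\bar h(1-\bar h/R)$. Hence
\begin{equation}
\MD=\alpha\,\E_\mu\sum_xp(x)|h_x-\bar h|\leq2\alpha\big(1-\E_\mu[\bar h^2]/R\big)\leq2\alpha(1-1/R)=2\alpha\kappa .
\end{equation}
Likewise,
$I(X;\Lambda)=\alpha\big(\sum_xp(x)\E_\mu[h_x\ln h_x]-\E_\mu[\bar h\ln\bar h]\big)\leq\alpha\ln R$,
because $\E_\mu[\bar h\ln\bar h]\geq0$.
\end{proof}

For a fixed inequality, Ref.~\cite{MGMC} shows that the required dependence grows with the violation. Across all undetectable models, Lemma~\ref{lem:upper} caps it at $2\alpha(1-\alpha)$. Errors close to $1$ are thus always cheap to explain.

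\subsection{Quantum models that attain the bound}

To match Lemma~\ref{lem:upper}, we need a model in which the spare treatment is used with probability $\kappa$, while every $g$ depends on it for almost a fraction $\kappa$ of the instrument values. We combine the square with the random partitions that Feige used to prove the hardness of covering problems~\cite{Feige}. We also use Raz's parallel repetition theorem~\cite{Raz}: if a finite two-player game has classical value below $1$, then the best classical probability of winning all of $n$ independent copies, played in parallel, tends to $0$.

We apply it to the following game. A referee picks a uniform cell $v$ and a uniform line $\ell$ through $v$. One player receives $\ell$ and answers with a valid string. The other receives $v$ and answers with a bit. They win if they agree at $v$. Every assignment has an invalid line, so the classical value is below $1$. We write $\omega_n\to0$ for the classical value of $n$ copies.

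\begin{lemma}\label{lem:lower}
Let $0<\delta<\kappa\leq1/e$. There is an undetectable quantum model with a uniform instrument and a treatment $\star$ such that $p_Q(1|\Do(\star))\leq\kappa$, and such that every $g$ with $g(\star)\neq1$ misses the support of $p(\cdot,\cdot|x)$ for at least a fraction $\kappa-\delta$ of the values $x$.
\end{lemma}

\begin{proof}
Choose a power of two $k\geq2$ and integers $1\leq j\leq N$ such that
\begin{equation}
\gamma=(1-1/k)^k,\qquad \kappa'=\gamma j/N\in(\kappa-\delta,\kappa].
\end{equation}
This is possible because $\gamma$ increases to $1/e$ with $k$. Let $n$ be large, with $2^n\geq k$.

\emph{The data.} The treatments are $\star$, a symbol $y$, and the pairs $(i,\bl)$, where $i\in[k]$ and $\bl$ is an $n$-tuple of lines. The admissible outcomes are bits for $\star$, elements of $[N]$ for $y$, and the $4^n$ tuples of valid strings on $\bl$ for $(i,\bl)$. An instrument value is
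\begin{equation}
x=(\bv,\bl_0,\dots,\bl_{k-1},h,T).
\end{equation}
Here $\bv$ is a uniform $n$-tuple of cells. Given $\bv$, the $\bl_i$ are independent uniform tuples of lines through the respective cells. The function $h:\{0,1\}^n\to[k]$ is uniform among those that take every value equally often, and $T$ is a uniform $j$-element subset of $[N]$. Both are independent of everything else.

Let $R_x$ be the set of pairs $((i,\bl_i),b)$ with $b$ admissible and $h(b|_{\bv})=i$. The data give probability $\kappa'$ to $(\star,1)$ and $\gamma/N$ to each $(y,z)$ with $z\in[N]\setminus T$. The remaining mass $1-\gamma$ is uniform on $R_x$.

\emph{A perfect model.} Set $g(\star)=1$, and draw all other values of $g$ independently and uniformly among the admissible ones. For fixed $x$, call $i$ good if $h(g(i,\bl_i)|_{\bv})=i$. The indices are good independently, each with probability $1/k$. If there is a good index, pick one uniformly and take treatment $(i,\bl_i)$. Otherwise take $y$ if $g(y)\notin T$, and $\star$ if $g(y)\in T$. The first case has probability $1-\gamma$. In that case the chosen index is uniform, and its outcome is uniform subject to being good. This gives the data.

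\emph{The quantum model.} The source distributes $|\phi\rangle^{\otimes n}$ and a label. The label is $\star$ with probability $\kappa'$, is each $z\in[N]$ with probability $\gamma/N$, and is blank otherwise. This is allowed since $\kappa'+\gamma\leq2/e<1$. Under $\star$, Bob outputs $1$ exactly when the label is $\star$. Under $y$, he outputs the label if it lies in $[N]$, and $0$ otherwise. Under $(i,\bl)$, he measures the lines $\bl$ on the $n$ copies.

Alice chooses $\star$ if the label is $\star$, and $y$ if it lies in $[N]\setminus T$. The remaining case has probability $1-\gamma$. There she measures the cells $\bv$, obtains a uniform string $\chi\in\{0,1\}^n$, and chooses $(i,\bl_i)$ with $i=h(\chi)$. Bob's outcome is uniform among the admissible $b$ with $b|_{\bv}=\chi$, so the pair is uniform on $R_x$. We obtain the same data, with $p_Q(1|\Do(\star))=\kappa'$.

\emph{The probability of a miss.} Fix any $g$ with $g(\star)\neq1$. Replacing inadmissible values by admissible ones cannot create a miss, so we may assume that all values are admissible. Put $\chi_i=g(i,\bl_i)|_{\bv}$. For $i\neq i'$ we have $\Pr[\chi_i=\chi_{i'}]\leq\omega_n$. Indeed, this is the winning probability in the repeated game when the first player answers $g(i,\bl)$, while the second privately draws $\bl'$ through $\bv$ and answers $g(i',\bl')|_{\bv}$.

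The strings $\chi_i$ are therefore distinct with probability at least $1-k^2\omega_n$. They are independent of $h$. When they are distinct, the values $h(\chi_i)$ are $k$ draws without replacement from an urn with $2^n/k$ balls of each of $k$ colors. As $n\to\infty$, their law tends to the uniform law on $[k]^k$. Hence no index is good with probability at least $\gamma-o(1)$, uniformly in $g$. Independently, $g(y)\in T$ with probability $j/N$. If both events occur, $g$ misses the support. This has probability at least $\kappa'-o(1)$, which exceeds $\kappa-\delta$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound we may assume $\alpha>0$. Mix the model of Lemma~\ref{lem:upper}, with weight $\tau$, and a perfect model attaining $L$. Record the choice in $\Lambda$. This multiplies both measures of dependence by $\tau$ and gives $p(b|\Do(a))=L-\tau\alpha$. With $\tau=\min\{1,M/(2\alpha\kappa)\}$ we get
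\begin{equation}
L_M(b|a)-q\leq\max\Big\{0,\,1-\kappa-\frac M{2\kappa}\Big\}\leq\max\{0,\,1-\sqrt{2M}\}.
\end{equation}

For the lower bound, apply Lemma~\ref{lem:bound} to the model of Lemma~\ref{lem:lower}, with $S_x$ the support of $p(\cdot,\cdot|x)$. It gives $L_M(1|\star)\geq1-M/(2(\kappa-\delta))$. Letting $\delta\to0$,
\begin{equation}
\Phi(M)\geq1-\kappa-\frac M{2\kappa}\qquad\text{for all }0<\kappa\leq1/e .
\end{equation}
Take $\kappa=\min\{\sqrt{M/2},1/e\}$, or let $\kappa\to0$ if $M=0$. Finally, a model with a constant outcome shows that $\Phi(M)\geq0$.
\end{proof}

The same models reverse the sign of an effect. For two treatments $\star_0,\star_1$, let $\Delta=p(1|\Do(\star_1))-p(1|\Do(\star_0))$, and let $\Delta_Q$ be its true value.

\begin{corollary}\label{cor:sign}
For $0<M\leq2/e^2$ and $\eta>0$, there is an undetectable quantum model with $\Delta_Q\leq-(1-\sqrt{2M})$ such that every classical model of its data with $\MD\leq M$ has $\Delta\geq1-\sqrt{2M}-\eta$.
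\end{corollary}

\begin{proof}
Use the construction of Lemma~\ref{lem:lower} with $\kappa=\sqrt{M/2}$. Add a uniform bit $d$ to the instrument, and let Alice choose $\star_d$ in place of $\star$. Under $\star_d$, Bob outputs $d$ if the label is $\star$ and $1-d$ otherwise. Then $\Delta_Q=2\kappa'-1\leq\sqrt{2M}-1$. The perfect model carries over with $g(\star_d)=d$. Each $d$ with $g(\star_d)\neq d$ contributes at least $(\kappa-\delta)/2$ to $K(g)$. Lemma~\ref{lem:bound} gives $(\kappa-\delta)(1-\Delta)\leq M$, and we take $\delta$ small.
\end{proof}

For example, take $M=0.118$, which absorbs the binary violation studied in Ref.~\cite{MGMC}. The adapted bound can then certify $\Delta>0.51$ when the truth is $\Delta_Q<-0.51$.

\subsection{Informational cost}

Let $\Psi(I)$ be defined like $\Phi(M)$, with the constraint $I(X;\Lambda)\leq I$ in place of $\MD\leq M$.

\begin{corollary}
For $0<t\leq\ln\frac e{e-1}$,
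\begin{equation}
\Psi(t^2e^{-t})=(1-t)e^{-t}.
\end{equation}
\end{corollary}

\begin{proof}
Put $I=t^2e^{-t}$ and $H(s)=e^{-s}-I/s$ for $s>0$. Substitute $s=-\ln(1-\kappa)$ in Lemma~\ref{lem:upper} and mix as before, with $\tau=\min\{1,I/(\alpha s)\}$. This gives $\Psi(I)\leq\max\{0,\sup_sH(s)\}$. The derivative of $H$ has the sign of $I-s^2e^{-s}$. Thus $H$ increases up to $s=t$, then decreases, and finally increases to its limit $0$. Its supremum is $H(t)=(1-t)e^{-t}>0$.

Conversely, take $\kappa=1-e^{-t}\leq1/e$ in Lemma~\ref{lem:lower}. The second part of Lemma~\ref{lem:bound} gives
\begin{equation}
I(X;\Lambda)\geq-\big(1-p(1|\Do(\star))\big)\ln(1-\kappa+\delta).
\end{equation}
Letting $\delta\to0$, we obtain $\Psi(I)\geq1-I/t-\kappa=H(t)$.
\end{proof}

This determines $\Psi$ up to about $0.133$ nats, or $0.19$ bits. For small allowances, $\Psi(I)=1-2\sqrt I+O(I)$.

\section{Discussion}
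\label{sec5}

The moderate quantum violations of Refs.~\cite{GMC,MGMC} are a feature of binary treatments with binary outcomes. In general, data that pass every instrumental test can certify a deterministic effect where the average effect is zero. Adapting the bounds to imperfect instruments reduces the worst error in an interventional probability only to $1-\sqrt{2M}$, for $M\leq2/e^2$. To remove it for all undetectable quantum confounders, the analyst must allow a dependence of at least $2(e-1)/e^2\approx0.465$, and $1/2$ is always enough.

We have not determined $\Phi(M)$ for $2/e^2<M<1/2$. Our two bounds differ there by less than $0.036$. For the signed effect $\Delta$ and $M\leq2/e^2$, Corollary~\ref{cor:sign} and Theorem~\ref{thm:main} place the worst error between $2-2\sqrt{2M}$ and $2-\sqrt{2M}$, so the square root is correct but its coefficient is open. We also do not know how far the threshold $24$ in Theorem~\ref{thm:m} can be lowered.

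The models of Lemma~\ref{lem:lower} use very large alphabets. Those of Theorems~\ref{thm:binary} and~\ref{thm:avn} need only one and two pairs of entangled qubits, respectively, and are the natural candidates for an experiment like that of Ref.~\cite{Agresti}.

\end{document}
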